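# Dominated Strategies and the Classical Limit of Quantum Game Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum Nash equilibrium of a finite population is its long-term distribution of phenotype frequencies, conditioned on the survival of all phenotypes. It depends on how the payoffs are split into births and deaths. We show that this dependence can persist at infinite population size. Given any matrix game and any accuracy, one can add finitely many strictly dominated strategies so that the splitting alone, at fixed payoffs, brings the limit that close to any distribution on the original mixed strategies. We also find the limit for the hawk-dove game with a third phenotype that is dominated by both others and sufficiently profitable for them to meet.

## 1. Introduction

A matrix game enters evolutionary theory through its payoff matrix $A$, which fixes the Nash equilibria and the deterministic motion of the phenotype frequencies [1]. Two things make no difference at this level. A strictly dominated strategy dies out and can be deleted. It is also immaterial whether a payoff is realized as a higher birth rate or a lower death rate.

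A finite population needs more input. In Lässig's quantum game theory [2] one writes $A=B-D$, where the nonnegative matrices $B$ and $D$ count births and deaths. We call such a splitting a *quantization* of the game. It defines a Master equation, whose leading eigenstate with all phenotypes present is a quasi-stationary distribution. The resulting law $p_N^*$ of the frequencies, at characteristic population size $N$, is the *quantum Nash equilibrium*. Ref. [2] notes that the splitting is not unique. It finds for the hawk-dove game that $p_N^*$ contracts to the classical equilibrium as $N\to\infty$, and presents this as a general feature.

Here we ask how much of the quantization is left at $N=\infty$. With the classical game held fixed, how large can the set of limits be? We measure distances between distributions in the Wasserstein metric of the $\ell^1$ norm. The main result is the following.

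**(I)** *Take any game $A=B-D$, any game coupling $\lambda>0$ and any $\varepsilon>0$. There is a game $A'$, obtained by adding finitely many strategies, each strictly dominated by every original strategy, with the following property. For every probability distribution $\mu$ on the original mixed strategies, some quantization $A'=B'-D'$ extending $(B,D)$ has a limit $\lim_{N\to\infty}p_N^*$ within distance $\varepsilon$ of $\mu$.*

The game $A'$ does not depend on $\mu$, and it has the same Nash equilibria as $A$. Nothing is assumed about the classical dynamics of $A$.

Quasi-stationary distributions of large populations are well understood when the deterministic dynamics has an attractor with all types present. Under suitable hypotheses, their limits are then invariant measures on such attractors [3–5]. When the boundary attracts all orbits, Faure and Schreiber show that the limits lie on the boundary [3]. We identify the limit in a class of such cases and find that it need not be invariant. Births and deaths are known to enter separately through a noise-induced drift of order $1/N$ [6], whereas the effect in (I) is of order one. In models with mutations, dominated strategies can change which equilibrium is selected [7,8]. In (I) the outcome is not restricted to equilibria.

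The closest precedent for our mechanism is deterministic. Guilberteau, Pouchol and Pouradier Duteil showed that a one-dimensional advection-selection equation can converge to a point mass or to a density issuing from an unstable rest point [9]. Our condition (10) and the factor $\prod_jW_j\,d\zeta$ in (9) are counterparts of their threshold and their density. For nondegenerate diffusions, escape rates from rest points were found by Kifer [10], and equidistribution near a repeller by Bakhtin and Chen [11]. In our problem the repeller lies on the absorbing boundary, where single individuals matter. The discreteness of the dominated phenotypes produces an additional factor $\prod_j m_j^{-1}$ in (9), which is responsible for (I).

Section 2 fixes the model. Section 3 derives the classical limit for games with dominated phenotypes. Section 4 treats the hawk-dove game, section 5 proves (I), and section 6 discusses the results.

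## 2. Classical Games and Their Quantization

We absorb the coupling $\lambda$ of ref. [2] into $B$ and $D$. The classical frequencies follow the replicator flow $\varphi_t$,

$$\dot x_i=x_if_i(x),\qquad f_i(x)=(Ax)_i-xAx. \tag{1}$$

A finite population has numbers $\mathbf n=(n_i)$, size $n=\sum_in_i$, frequencies $x=\mathbf n/n$ and scaled size $y=n/N$. The birth and death rates per individual are

$$b_i=1+(Bx)_i+xDx,\qquad d_i=y+(Dx)_i+xBx. \tag{2}$$

This is the prescription of ref. [2]. The quadratic terms are printed there with minus signs, but plus signs are needed to obtain its fitness $b_i-d_i=f_i+1-y$.

We use the Master equation itself, without a diffusion approximation. The transpose of its Hamiltonian acts on observables by

$$Lu(\mathbf n)=\sum_i n_ib_i\,[u(\mathbf n+e_i)-u(\mathbf n)]+\sum_in_id_i\,[u(\mathbf n-e_i)-u(\mathbf n)], \tag{3}$$

where $u$ is set to zero when a phenotype is missing. For $u\ge0$ this convention can only lower $Lu$.

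At fixed $N$ and $a>0$, the function $u=e^{an}$ obeys $Lu\le C-C^{-1}u\log^2u$. By Jensen's inequality, its expectation at any positive time is bounded uniformly in the initial state. The killed semigroup is therefore compact on $\ell^1$. It is also irreducible, so the Krein–Rutman theorem gives a unique quasi-stationary distribution, and this has all exponential moments. Its averages satisfy

$$\langle Lu\rangle_N=-\theta_N\langle u\rangle_N \tag{4}$$

for all $u$ of polynomial growth. Here $\theta_N>0$ is the decay rate, and $p_N^*$ is the law of $x$ in this state. Convergence of distributions means weak convergence.

## 3. Quantum Game Dynamics with Spectators

Divide the phenotypes into a set $P$ of at least two *players* and a nonempty set $S$ of *spectators*, such that

$$A_{jl}<A_{il}\qquad(j\in S;\ i,l\in P). \tag{5}$$

We also add a *bonus* $\Gamma$ to every entry $B_{ij}$ with $i\in P$, $j\in S$. For large $\Gamma$, every player strictly dominates every spectator. The bonus will serve to make states with few players short-lived. We write $n_P$, $x_S$, etc. for sums over a set of phenotypes.

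Let $\Delta_P$ be the simplex of the players. On $\Delta_P$ we evaluate the rates at $y=1$, and each spectator fitness $f_j$ is strictly negative. Call a player $k$ a *source* if $r_i>0$ for all $i\in U=P\setminus\{k\}$, where

$$r_i=f_i(e_k)=A_{ik}-A_{kk},\qquad \Theta_k=\sum_{i\in U\cup S}|r_i|. \tag{6}$$

Its basin $\Omega_k$ is the relatively open set of $x\in\Delta_P$ with $\varphi_tx\to e_k$ as $t\to-\infty$. On the basin define

$$W_i(x)=\exp\int_{-\infty}^0[f_i(\varphi_tx)-r_i]\,dt\quad(i\ne k),\qquad \zeta_i=\frac{x_i}{W_i}\quad(i\in U). \tag{7}$$

The backward flow contracts exponentially near $e_k$, so these functions are $C^1$. The map $\zeta$ preserves the signs of the coordinates $(x_i)_{i\in U}$, its derivative at $e_k$ is the identity, and $\zeta_i(\varphi_tx)=e^{r_it}\zeta_i(x)$. Hence it is a $C^1$ diffeomorphism of $\Omega_k$ onto $[0,\infty)^U$.

For each spectator put

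$$m_j(x)=\int_{-\infty}^0d_j(\varphi_tx)\,\exp\Big[\int_t^0f_j(\varphi_{t'}x)\,dt'\Big]dt. \tag{8}$$

This function is continuous and bounded between positive constants. Along an orbit it is the only bounded solution of $\dot m_j=f_jm_j+d_j$. Finally, define a measure on $\Omega_k$ by

$$d\rho_k=\prod_{j\in S}\frac{W_j}{m_j}\ \prod_{i\in U}d\zeta_i. \tag{9}$$

It does not depend on $\Gamma$, and the quantization enters only through the $m_j$.

**(II)** *Let $k$ be a source, and let $\Gamma$ exceed a threshold that depends on the other entries of $B$ and $D$. Then every limit point of $p_N^*$ is carried by $\Delta_P$, and its restriction to $\Omega_k$ is a multiple of $\rho_k$, possibly zero. Suppose in addition that*

$$-\sum_{j\in S}\int f_j\,d\nu>\Theta_k \tag{10}$$

*for every flow-invariant probability measure $\nu$ on $\Delta_P\setminus\Omega_k$. Then $\rho_k$ has finite mass, $p_N^*\to\rho_k/\rho_k(\Omega_k)$, and $\theta_N\to\Theta_k$.*

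The proof occupies the rest of this section. We denote the rates at $x=e_k$, $y=1$ by $b_i^0$ and $d_i^0$, so that $b_i^0-d_i^0=r_i$.

### The decay rate

We first show that

$$\limsup_{N\to\infty}\theta_N\le\Theta_k. \tag{11}$$

For $i\neq k$, a linear birth-death process with rates $b_i^0,d_i^0$ goes from $1$ to $1$ in time $t$ with probability $r_i^2e^{r_it}/(b_i^0e^{r_it}-d_i^0)^2=e^{-|r_i|t+O(1)}$ [12]. Kill it outside $\{1,\dots,J\}$, and let $h_i$ be the Perron vector of its generator, with eigenvalue $-\vartheta_i$. The return probability of the killed process is at most $e^{-\vartheta_it}$. Letting $J$ and then $t$ tend to infinity gives $\limsup_J\vartheta_i\le|r_i|$.

For small $\delta>0$ put $v=n_k/N$, $g=\max\{\delta^2-(v-1)^2,0\}$ and $u=g\prod_{i\ne k}h_i(n_i)$. For large $N$, the rates on the support of $u$ are within $O(\delta)$ of $b_i^0,d_i^0$. There the jumps of $n_k$ change $g$ at a mean rate of at least $2v(v-1)^2-O(1/N)\ge-\delta g$. Off the support, $Lu\ge0$. Hence $Lu\ge-(\sum_i\vartheta_i+C_J\delta)u$ everywhere. Inserting this in (4) and letting $N\to\infty$, $\delta\to0$ and $J\to\infty$, in this order, proves (11).

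### The population numbers

Next we show that, for large $\Gamma$ and every positive integer $p$,

$$\langle(y-1)^{2p}\rangle_N=O(N^{-p}),\qquad\langle n_S^p\rangle_N=O(1). \tag{12}$$

Suppose that $u\ge0$ and that $Lu\le-(\Theta_k+2)u$ outside a set $\mathcal E$. For large $N$, (4) and (11) give

$$\langle u\rangle_N\le\big\langle 1_{\mathcal E}\,[Lu+(\Theta_k+2)u]\big\rangle_N. \tag{13}$$

We apply this four times. An event is called *negligible* if its probability decays faster than every power of $N$. Put $G=\Gamma x_Px_S$, and let $\bar b,\bar d$ be the population averages of the rates, so that $\bar b-\bar d=1-y$. For $y\le2$ there is a constant $C_0$, independent of $\Gamma$, with

$$G\le d_i\le G+C_0,\qquad \bar b\le G+C_0,\qquad b_j\le C_0\ \ (j\in S),\qquad b_i\ge\Gamma x_S\ \ (i\in P).$$

*Small populations.* Take $u=n_Se^{-\phi(n)}$ with $\phi(n)=p\log(J+n)+\eta n$, where $1\le p\le J/2$ and $0<\eta\le1/2$. With $\beta=\phi'(n)$ we have $e^{\phi(n)-\phi(n\pm1)}-1\le\mp\beta+c_0\beta^2$ for an absolute constant $c_0\ge1$. Therefore

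$$Lu/u\le C_0-G-n\beta(1-y)+2c_0n\beta^2(C_0+G).$$

Note that $n\beta^2\le p^2/(2J)+2\eta^2n$. Choose $J=2c_0p^2$ and $\eta\le1/[8c_0(C_0+\Gamma)]$. For $y\le1/2$ we obtain

$$Lu/u\le\tfrac32C_0-\tfrac12G-\frac{pn}{2(J+n)}.$$

A large $p$ brings this below $-(\Theta_k+2)$ for $n\ge J$. A large $\Gamma$ then does the same for $n\le J$, where $G\ge\Gamma/J^2$. Now (13) gives $\langle u\rangle_N=O(e^{-\eta N/3})$, so the event $y\le1/4$ is negligible.

*Size fluctuations.* Take $u=v^{2p}$ with $v=n-N$ and any $p\ge4(\Theta_k+2)$. Then

$$Lu\le-2py\,v^{2p}+CNy(1+y)(1+v^{2p-2}).$$

For a new large constant $J$, this is at most $-pyu$ when $|v|\ge J\sqrt N$. The set where $y\le1/4$ or $|v|<J\sqrt N$ contributes $O(N^p)$ to (13). This proves the first bound in (12) for large $p$, hence for all $p$. By the Cauchy–Schwarz inequality, negligible events can now be ignored in averages of polynomially bounded functions.

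*Few players.* Take $u=2^{-n_P}$. For $y\le2$ and $x_P\le1/4$ we have $Lu/u\le n_P(C_0-3\Gamma/16)$, which is below $-(\Theta_k+2)$ for large $\Gamma$. Elsewhere $n_P>N/8$, apart from a negligible event. By (13), the event $n_P\le J$ is negligible for every fixed $J$. From here on $\Gamma$ is fixed.

*Many spectators.* Take $u=(n_S/n_P)^p$, and let $\gamma>0$ be the smallest margin by which a player dominates a spectator. For $y\le2$ and $n_S,n_P\ge J$ we have $Lu/u\le-p\gamma+C_p/J$. Choose $p$ and then $J$ large. Up to a negligible event, the remaining set has $n_S<J$ and $|y-1|\le1/2$, and there $u$ and $Lu$ are at most $O(N^{-p})$. Thus $\langle u\rangle_N=O(N^{-p})$, which completes (12).

We call a state *regular* if $|y-1|\le N^{-1/4}$ and $n_S\le N^{3/4}$. By (12), the other states are negligible.

### Transport along the flow

Pass to a subsequence along which $\theta_N\to\theta$ and the law of $(x,\mathbf n)$ converges, with each $n_i$ allowed the value $\infty$. Write $\langle\cdot\rangle$ for the limit and $p^*$ for its $x$-marginal. By (12), $x\in\Delta_P$ almost surely and $n_S$ has all moments. Moreover, $n_i=\infty$ wherever $x_i>0$.

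Consider an auxiliary process, with generator $\mathcal L$, in which $x$ follows $\varphi_t$ and the spectators branch independently at rates $b_j(x),d_j(x)$. It is killed when a spectator phenotype dies out. By Kendall's formula [12], the line of one spectator survives to time $t$ with probability

$$\pi_j(t,x)=\frac{e^{I(t)}}{e^{I(t)}+\int_0^td_j(\varphi_{t'}x)\,e^{I(t)-I(t')}dt'},\qquad I(t)=\int_0^tf_j(\varphi_{t'}x)\,dt'. \tag{14}$$

This is at most the mean size $e^{I(t)}$ of the line. For smooth $\chi\ge0$ on $\Delta_P$, the function

$$g_t=\chi(\varphi_tx)\prod_{j\in S}\big[1-(1-\pi_j(t,x))^{n_j}\big] \tag{15}$$

solves $\partial_tg_t=\mathcal Lg_t$ with $g_0=\chi$.

In the finite population, evaluate $g_t$ at the players' composition $(n_i/n_P)_{i\in P}$. At fixed $t$, a Taylor expansion on regular states gives

$$Lg_t=\mathcal Lg_t-\sum_{i\in P}1_{n_i=1}\,d_i\,g_t+O(N^{-1/4}n_S^2).$$

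The middle term accounts for the extinction of players. The limit of (4) is therefore

$$\frac{d}{dt}\big(e^{\theta t}\langle g_t\rangle\big)=e^{\theta t}\sum_{i\in P}\langle1_{n_i=1}\,d_i\,g_t\rangle\ge0.$$

Since $n_i=1$ forces $x_i=0$, and faces are invariant under the flow, we obtain

$$\int\chi\,dp^*\le e^{\theta t}\langle g_t\rangle,\qquad\text{with equality if }\chi=0\text{ on }\partial\Delta_P. \tag{16}$$

### The state near the source

Equation (16) relates points on the same orbit. To compare different orbits, we follow them back over a time of order $\log N$, until the other players consist of a few individuals.

Fix numbers $a_i>0$ for $i\ne k$. Constants below may depend on them. Put $q_i=d_i^0/b_i^0<1$ for $i\in U$, and define $z_i(t)$ by

$$\frac{1-z_i}{z_i-q_i}=\frac{a_ie^{r_it}}{(1-q_i)N}\quad(i\in U),\qquad z_j=1-a_je^{r_jt}\quad(j\in S). \tag{17}$$

We take $t\ge t_0$, where $t_0\ge0$ is so large that all $z_j>0$. For $i\in U$ we have $q_i<z_i<1$ and $\dot z_i=(1-z_i)(d_i^0-b_i^0z_i)$. Our test function is

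$$F_t=\prod_{i\ne k}u_i,\qquad u_i=z_i^{n_i}-q_i^{n_i}\ \ (i\in U),\qquad u_j=1-z_j^{n_j}\ \ (j\in S). \tag{18}$$

With $X=\sum_{i\in U}n_i(1-z_i)$, it satisfies $0\le F_t\le e^{-X}$.

On regular states, the deviations $\Delta b_i=b_i-b_i^0$ and $\Delta d_i=d_i-d_i^0$ are $O(\delta)$, where now $\delta=N^{-1/4}+n_U/N$. Each jump changes at most one factor of $F_t$. Let $L_i$ be the part of $L$ that changes $n_i$. For a spectator,

$$|(L_j-\partial_t)u_j|=n_jz_j^{n_j-1}(1-z_j)\,|b_jz_j-d_j-r_j|\le C(\delta+e^{r_jt})\,u_j.$$

For $i\in U$ we have $(L_i-\partial_t)u_i=H(z_i)-H(q_i)$, where

$$H(v)=n_iv^{n_i-1}(1-v)(\Delta d_i-v\,\Delta b_i).$$

On $[q_i,1]$ this obeys $|H'(v)|\le C\delta\,n_iv^{n_i-1}[1+n_i(1-v)]$. Integration by parts gives

$$\int_{q_i}^{z_i}n_i^2v^{n_i-1}(z_i-v)\,dv=n_i\int_{q_i}^{z_i}(v^{n_i}-q_i^{n_i})\,dv\le u_i.$$

Hence $|(L_i-\partial_t)u_i|\le C\delta(1+X)u_i$. The remaining term $L_kF_t=-1_{n_k=1}d_kF_t$ is $O(\delta F_t)$, because $n_k=1$ forces $\delta\ge1/2$.

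Let $T=\tau\log N$ with $\tau=3/\min_{i\neq k}|r_i|$, and put $\kappa=1/(8\tau)$. For $t_0\le t\le T$, both $N^{-1/4}$ and $e^{r_jt}$ are at most $e^{-2\kappa t}$. For $i\in U$, (17) gives $N(1-z_i)\ge C^{-1}\min(e^{r_it},N)\ge C^{-1}e^{2\kappa t}$, so $n_U/N\le Ce^{-2\kappa t}X$. Thus, on regular states,

$$|(L-\partial_t)F_t|\le Ce^{-2\kappa t}(1+X)^2F_t.$$

Where $(1+X)^2\le e^{\kappa t}$, the right side is at most $Ce^{-\kappa t}F_t$. Elsewhere it is $O(e^{-pt})$ for every $p$, since $F_t\le e^{-X}$. The irregular states also contribute $O(e^{-pt})$ to the average, since $t\le\tau\log N$. By (4), the function $Z_a(t)=e^{\theta_Nt}\langle F_t\rangle_N$ therefore satisfies $|\dot Z_a|\le Ce^{-\kappa t}(Z_a+1)$. Gronwall's inequality gives, uniformly in $N$,

$$Z_a(t)\le C,\qquad|Z_a(T)-Z_a(t)|\le Ce^{-\kappa t}. \tag{19}$$

At time $T$ the dependence on $a$ factors out. We have $e^{-|r_i|T}\le N^{-3}$, so that, uniformly for $n\le2N$,

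$$u_i\sim n_iq_i^{n_i-1}(1-q_i)^2Ne^{-r_iT}/a_i\ \ (i\in U),\qquad u_j\sim n_ja_je^{r_jT}\ \ (j\in S).$$

Pass to a further subsequence along which $Z_a(T)$ converges for $a=(1,\dots,1)$, and call the limit $\omega$. Then $Z_a(T)\to\omega\prod_Sa_j/\prod_Ua_i$ for every $a$.

At fixed $t$, on the other hand, $u_i=(1-q_i^{n_i})\exp(-a_ie^{r_it}x_i)+o(1)$ on regular states, for $i\in U$. Put $Q=\prod_U(1-q_i^{n_i})$ and $\xi_t=(e^{r_it}x_i)_{i\in U}$. Letting $N\to\infty$ and then $t\to\infty$ in (19) yields

$$e^{\theta t}\Big\langle Q\,e^{-\sum_Ua_i\xi_{t,i}}\prod_Su_j\Big\rangle\to\omega\,\frac{\prod_Sa_j}{\prod_Ua_i}. \tag{20}$$

As a function of $(a_i)_{i\in U}$, the right side is a multiple of the Laplace transform of Lebesgue measure. The continuity theorem for Laplace transforms gives

$$e^{\theta t}\Big\langle Q\,\psi(\xi_t)\prod_S\big[1-(1-a_je^{r_jt})^{n_j}\big]\Big\rangle\to\omega\prod_Sa_j\int\psi\,d\zeta \tag{21}$$

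for every continuous $\psi$ of compact support in $[0,\infty)^U$.

### The classical limit

Let $\chi\ge0$ be smooth with compact support in $\Omega_k$, and put $\psi=\chi\circ\zeta^{-1}$. As $t\to\infty$, the supports of $\chi(\varphi_tx)$ and $\psi(\xi_t)$ shrink to $e_k$, where $W_i\to1$. Their difference therefore tends to zero uniformly, and it vanishes unless $\xi_t$ lies in a fixed compact set. So we may replace one by the other in (21).

By (7), (8) and (14),

$$e^{-r_jt}\pi_j(t,x)-(W_j/m_j)(\varphi_tx)\to0$$

uniformly for $\varphi_tx$ in the support of $\chi$. Use a partition of unity to cut $\chi$ into pieces on which every $W_j/m_j$ is nearly constant. Since $1-(1-\pi)^n$ increases with $\pi$, (21) gives upper and lower bounds for each piece. Refining the partition, we find

$$e^{\theta t}\langle Qg_t\rangle\to\omega\int\chi\,d\rho_k. \tag{22}$$

Now $Q\ge\prod_U(1-q_i)>0$. By (16) and (22), $p^*$ is bounded on $\Omega_k$ by a multiple of $\rho_k$, so it gives no mass to $\Omega_k\cap\partial\Delta_P$. In the interior of $\Delta_P$ we have $Q=1$ and equality in (16). Hence $p^*=\omega\rho_k$ on $\Omega_k$, which is the first part of (II).

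Assume (10), and let $K=\Delta_P\setminus\Omega_k$, a compact invariant set. Letting $\chi$ decrease to $1_K$ in (16) gives

$$p^*(K)\le e^{\theta t}\,\Big\langle\prod_Sn_j\Big\rangle\,\sup_{x\in K}\exp\int_0^t\sum_Sf_j(\varphi_{t'}x)\,dt'.$$

Limits of time averages over long orbit segments in $K$ are invariant measures. By (10) and (11), the right side therefore tends to zero. Thus $p^*=\omega\rho_k$ on all of $\Delta_P$, with $\omega>0$ fixed by normalization.

Finally, replace each $a_i$ by $a_ie^{r_i}$ in (20). This multiplies the limit of the left side by $e^{-\theta}$ and the right side by $e^{-\Theta_k}$, so $\theta=\Theta_k$. The limits do not depend on the subsequence, and (II) is proved.

## 4. The Hawk-Dove Game with a Spectator

Let the players be hawks ($i=1$) and doves ($i=2$), with payoff rows $(1-c,\,2)$ and $(0,\,1)$, where $c>1$. The hawk frequency $x$ obeys $\dot x=x(1-x)(1-cx)$, and the Nash equilibrium is $x^*=1/c$. Both players are sources, with basins $\Omega_1=(x^*,1]$ and $\Omega_2=[0,x^*)$.

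Add one spectator. Its payoffs against the players can be written uniquely as

$$A_{3l}=wA_{1l}+(1-w)A_{2l}-\sigma\qquad(l=1,2). \tag{23}$$

For $0\le w\le1$ it earns what a mixed strategy earns, less a constant handicap $\sigma$. Condition (5) allows any real $w$ if $\sigma$ is large. We have

$$f_3=(w-x)(1-cx)-\sigma,\qquad\Theta_1=\sigma+w(c-1),\qquad\Theta_2=\sigma+1-w.$$

Along the flow, the function $E=x(1-x)^{1/(c-1)}|1-cx|^{-c/(c-1)}$ grows like $e^t$, and $x^w(1-x)^{1-w}$ has logarithmic derivative $f_3+\sigma$. Hence $W_3\,d\zeta$ is proportional to $x^w(1-x)^{1-w}E^{\Theta_k-\sigma}\,dx/|\dot x|$ on $\Omega_k$. Equation (9) becomes

$$d\rho_1\propto\frac{(cx-1)^{\alpha_1-1}}{x^{\alpha_1+1}\,m_3(x)}\,dx,\qquad\alpha_1=-cw, \tag{24}$$

$$d\rho_2\propto\frac{(1-cx)^{\alpha_2-1}}{(1-x)^{\alpha_2+1}\,m_3(x)}\,dx,\qquad\alpha_2=\frac{c(w-1)}{c-1}. \tag{25}$$

Invariant measures are carried by the rest points $0$, $x^*$ and $1$. There $-f_3$ takes the values $\sigma-w$, $\sigma$ and $\sigma+(w-1)(c-1)$. Thus (10) holds for the hawk source if $w<0$, and for the dove source if $w>1$. For $0\le w\le1$ both exponents $\alpha_k$ are nonpositive. Both measures then have infinite mass, so by the first part of (II) neither basin carries any probability in the limit. This settles all cases, including the two thresholds.

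**(III)** *Add to the hawk-dove game one spectator satisfying (5), with any quantization and a sufficiently large bonus. Then $p_N^*$ converges to the point mass at $x^*$ if and only if $0\le w\le1$. For $w<0$ it converges to the normalized density (24) on $(x^*,1)$, and for $w>1$ to the normalized density (25) on $(0,x^*)$.*

In the last two cases the limit and the payoffs determine $m_3$, and hence $d_3=\dot m_3-f_3m_3$, up to a constant factor. Two quantizations of the same game therefore have different limits unless their spectator death rates are proportional on $\Delta_P$.

For an example, take $c=2$ and the quantization of ref. [2], in which the only nonzero death entry among the players is $D_{11}=2$. Give the spectator $(B_{31},B_{32})=(12,0)$ and $(D_{31},D_{32})=(16,0)$. Then $w=3/2$, $f_3=2x^2-4x-1$ and $d_3=2+16x$. Substitution shows that $m_3=2+4x$. Although the Nash equilibrium is $x^*=1/2$, the classical limit has the density

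$$p^*(x)\propto\frac1{(1-x)^2(1+2x)},\qquad0<x<\tfrac12. \tag{26}$$

## 5. Prescribing the Classical Limit

We now prove (I). Let $U=\{1,\dots,s\}$ be the original strategies. We shall add a dominated player $0$, which acts as the source, and a set of spectators, whose death rates shape the density (9). Put $P=U\cup\{0\}$. The original simplex is a face of $\Delta_P$, so it suffices to approximate all distributions on $\Delta_P$.

### The target densities

Finite sums of functions $\pm\log\ell$, with $\ell$ a positive linear form on $\Delta_P$, make up an additive group. Constants count as linear forms, since $\sum_ix_i=1$. For any linear form $\ell$, the $p$-th finite difference of $v\mapsto\log(1+v\ell)$ at $v=0$, with small step $\eta$, belongs to this group. It equals

$$(-1)^{p-1}(p-1)!\,\eta^p\ell^p+O(\eta^{p+1}).$$

Multiplying by suitable integers and letting $\eta\to0$ shows that the uniform closure of the group contains all real multiples of $\ell^p$. It therefore contains all polynomials, and hence all continuous functions. Ratios of products of positive linear forms are thus uniformly dense among the positive continuous functions.

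The space of distributions on $\Delta_P$ is compact, and those with positive continuous densities are dense in it. So there are finitely many distributions $\mu_\alpha$ such that every distribution is within $\varepsilon/2$ of one of them, and

$$d\mu_\alpha\propto\prod_{j\in S}\frac{\ell_j(x)}{\ell_j^\alpha(x)}\,dx_1\cdots dx_s \tag{27}$$

with positive linear forms $\ell_j$ and $\ell_j^\alpha$.

We have written these densities with a common index set $S$ and a common numerator. This is achieved by inserting constant factors and factors that cancel. One further cancelling factor makes $\sum_S\ell_j$ constant. Rescaling the denominators ensures $\ell_j^\alpha\ge2\ell_j$.

### The enlarged game

Let $M$ be a large parameter, and use $S$ as the set of spectators. Player $0$ has $D'_{0l}=M$ for every opponent $l$. The entries of a spectator against the players are defined, for $x\in\Delta_P$, by

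$$(A'x)_j=-M^2\ell_j(x)-Mx_0-\frac{s+1}{|S|}M(1-x_0),\qquad(D'x)_j=M^2\ell_j^\alpha(x), \tag{28}$$

together with $B'=A'+D'$. Players receive the bonus $\Gamma$ against spectators. All other new entries of $B'$ and $D'$ are zero.

For large $M$, the matrix $B'$ is nonnegative and (5) holds. If also $\Gamma>M$, every new strategy is strictly dominated by every original one. The index $\alpha$ affects the quantization but not $A'$.

In what follows, constants in $O(\cdot)$ are independent of $M$ and $x$. On $\Delta_P$ we have $xA'x=-Mx_0+O(1-x_0)$. Player $0$ is a source, with $r_i=M$ for $i\in U$. Since $\sum_S\ell_j$ is constant,

$$\begin{aligned}f_0&=-M(1-x_0)+O(1-x_0),\\ f_i-r_i&=f_0+O(1-x_0)\qquad(i\in U),\\ \sum_S(f_j-r_j)&=(s+1)f_0+O(1-x_0).\end{aligned} \tag{29}$$

For large $M$, the first line shows that $\Omega_0=\{x_0>0\}$. On its complement,

$$-\sum_Sf_j=\sum_S|r_j|+(s+1)M+O(1)>\sum_S|r_j|+sM=\Theta_0.$$

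Thus (10) holds, whatever the dynamics of the original game. By (II), for large $\Gamma$ the quantum Nash equilibrium converges to the normalized measure $\rho_0$.

### The limit density

It remains to evaluate $\rho_0$ for large $M$. We have $\int_{-\infty}^0f_0(\varphi_tx)\,dt=\log x_0$, and each error term in (29) is $O(|f_0|/M)$. Hence

$$\zeta_i=x_i\,x_0^{-1+O(1/M)},\qquad\prod_SW_j=x_0^{\,s+1+O(1/M)}. \tag{30}$$

With $|\zeta|=\sum_i\zeta_i$, it follows that $1+|\zeta|=x_0^{-1+O(1/M)}$. At fixed $\zeta$, therefore, $x_i\to\zeta_i/(1+|\zeta|)$ as $M\to\infty$.

In (8) we have $d_j=M^2\ell_j^\alpha+O(1)$ and $f_j=-M^2\ell_j+O(M)$, while the flow has speed $O(M)$. The substitution $t=v/M^2$ gives

$$m_j\to\ell_j^\alpha/\ell_j\qquad\text{uniformly on }\Omega_0. \tag{31}$$

By (30) and (31), the density of $\rho_0$ in the coordinates $\zeta$ converges pointwise to $(1+|\zeta|)^{-s-1}\prod_S\ell_j/\ell_j^\alpha$. For large $M$ it is bounded by the integrable function $C(1+|\zeta|)^{-s-1/2}$. The factor $(1+|\zeta|)^{-s-1}$ is the Jacobian of the map $\zeta\mapsto\zeta/(1+|\zeta|)$. By dominated convergence, the normalized measure $\rho_0$ tends weakly to $\mu_\alpha$.

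Fix $M$ so large that it is within $\varepsilon/2$ of $\mu_\alpha$ for each of the finitely many $\alpha$. Then fix a bonus $\Gamma>M$ for which (II) applies to all these quantizations. This determines a single game $A'$, independent of $N$ and $\mu$, and proves (I).

## 6. Results and Discussion

The hawk-dove game with a spectator shows two kinds of classical limit. For $0\le w\le1$, the frequency fluctuations disappear and the quantization is forgotten, as in ref. [2]. Outside this range they remain of order one at infinite population size.

The second behavior occurs whenever (II) applies with condition (10). The limit then has a positive density on the basin of a source. It is not invariant under the replicator flow, and it gives probability zero to the Nash equilibria. Yet by (12) the spectators that cause this number only a few individuals.

Condition (10) has a simple interpretation. A population that waits at the source, with a few individuals of every other phenotype, pays a cost $\Theta_k$ per unit time in log-probability. If keeping the spectators alive costs more in every other long-term state, the surviving populations are those that left the source recently. They are observed in transit. How likely the spectators are to outlast this transit depends on their birth and death rates separately.

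These results concern the state conditioned on full coexistence, which is how the quantum Nash equilibrium is defined. Under (10) its mean lifetime tends to the finite value $1/\Theta_k$, so at late times it describes rare surviving samples. There is no conflict with the long-lived states of refs. [3–5]. The limiting lifetime depends on the payoffs only. In particular, all quantizations used in (I) share it, although their limit states approximate every distribution on the original simplex.

Several questions remain open. We have no bound on the number of added strategies needed for a given accuracy. The large bonus is sufficient for (12), and we have not determined how far it can be lowered. Nor have we treated populations that wait at a rest point other than a source, or near a heteroclinic cycle, as a classification for all games would require.
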